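# The price of adaptive confidence bands for monotone signals under boxcar blur

Claude

*Autonomous unpublished manuscript*

**Abstract**

In direct regression, one confidence interval can be as short, up to a constant, as the best honest interval at each individual monotone function. We show that this can fail by a power of the sample size in inverse regression. The signal is a distribution function, blurred by the uniform density on a unit interval and observed with Gaussian errors at the points $k/(na_n)$, $|k|\le n$. For $a_n=n^{-a}$ with $0<a<1$, the smallest possible worst-case ratio between the expected length and the individually optimal length is $n^{\gamma+o(1)}$. The exponent $\gamma$ equals $(1+2a)/10$ for $a\le 2/11$, $3(1-3a)/10$ for $2/11\le a\le 1/4$, and $(1-a)/10$ for $a\ge1/4$. The lower bound applies to all honest intervals and bands. It is attained, up to logarithmic factors, by a band with finite-sample coverage for all nondecreasing signals.

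Keywords: Adaptation, Boxcar deconvolution, Confidence bands, Inverse problems, Shape restrictions

## 1 Introduction

Consider the inverse regression model

$$Y_k=(A\theta)(z_k)+\epsilon_k,\qquad z_k=\frac{k}{na_n},\quad k=-n,\dots,n, \tag{1}$$

in which $A\theta=\Psi*\theta$ for a known function $\Psi$, and $a_n\to0$, so that the design window expands. Birke, Bissantz and Holzmann (2008, 2010) constructed confidence bands for smooth $\theta$ in this model. Their results were extended to several dimensions by Proksch, Bissantz and Dette (2015), and to Berkson errors by Proksch, Bissantz and Holzmann (2020).

Honest confidence intervals cannot in general adapt to unknown smoothness (Low, 1997). In their concluding section, Birke et al. (2008) propose shape restrictions as a way around this obstacle in inverse problems. The evidence from direct regression is strong. Dümbgen (2003) constructed adaptive bands for monotone and convex curves. Cai, Low and Xia (2013) found an interval whose expected length at *every* monotone function is within a constant factor of the shortest that an honest interval can have at that function. Armstrong (2015) identified a price for one-sided adaptation, but it is only a power of $\log\log n$.

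In this paper we determine how far this programme can be carried for the boxcar kernel,

$$(A\theta)(z)=\int_{z-1/2}^{z+1/2}\theta(t)\,dt, \tag{2}$$

the standard model for motion blur or for scanning through a slit. We take $\theta$ to be a distribution function, and $A$ is one-to-one on this class. With Gaussian errors and a window that grows at least like a squared logarithm, we prove that function-by-function adaptation has a polynomial price. We determine this price up to logarithmic factors. It passes through three regimes as $a_n$ varies, and it persists however wide the window is.

The Fourier transform of the boxcar has zeros, which the theorems of Birke et al. exclude. Our results therefore mark a limit of their proposal and do not contradict those theorems. The effect of such zeros on minimax estimation has been studied by Johnstone and Raimondo (2004) and Belomestny and Goldenshluger (2021), among others. For confidence statements involving shape in inverse problems, see Schmidt-Hieber, Munk and Dümbgen (2013) and Kuusela and Stark (2017). We know of no earlier polynomial lower bound for the price of adaptation to individual monotone functions in deconvolution.

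The mechanism is as follows. The operator (2) annihilates $1$-periodic functions with mean zero. Such a function can be added to $\theta$ without destroying monotonicity only if the integer translates of the measure $d\theta$ have mass in common. Suppose that for each position modulo one, some translate has a gap there. An interval designed for this $\theta$ knows where the gaps are, and confirms them all with one linear statistic. An adaptive interval has to find them, and they can be hidden. The situation resembles inference on intersection bounds (Chernozhukov, Lee and Rosen, 2013), with one intersection for every position modulo one.

Section 2 contains the assumptions and the lower bound. In Section 3 we construct a band that attains it, and Section 4 concludes. The proofs are given in the appendix.

## 2 A lower bound for adaptive confidence intervals

### 2.1 Assumptions and benchmark

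Write $N=na_n$ for the number of design points per unit length, and $T=1/a_n$ for the half-width of the window.

**Assumption 1.** The operator is (2). The errors are independent $\mathcal N(0,\sigma^2)$ with known $\sigma>0$. The level is $1-\alpha$ with fixed $0<\alpha<1/2$.

**Assumption 2.** $N\to\infty$ and $T\ge(\log N)^2$.

Positive constants $c,C$ depend only on $\sigma$ and $\alpha$, and may change from line to line. Let $\mathcal M$ be the set of all nondecreasing right-continuous real functions on $\mathbb R$, and let $\mathcal F\subset\mathcal M$ be the set of distribution functions.

A random interval $\mathcal I$ for $\theta(x)$ is *honest* over a class if $P_\vartheta(\vartheta(x)\in\mathcal I)\ge1-\alpha$ for all $\vartheta$ in the class. Its length is $|\mathcal I|$, with $|\emptyset|=0$. Following Cai, Low and Xia (2013), we use the benchmark

$$L^*(\theta,x)=\inf\{E_\theta|\mathcal I|:\ \mathcal I\text{ is honest over }\mathcal M\}.$$

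The *price of adaptation* is

$$\mathcal P_n(x)=\inf_{\mathcal I}\ \sup_{\theta\in\mathcal F}\frac{E_\theta|\mathcal I|}{L^*(\theta,x)},$$

where $\mathcal I$ again ranges over the intervals that are honest over $\mathcal M$.

### 2.2 The lower bound

Put

$$R=\min(T,N^{1/3}),\qquad Q=N^{1/2}/R,\qquad \rho_n=\min\big(T^{1/2}Q^{1/5},\,Q^{3/5}\big).$$

Explicitly,

$$\rho_n=\begin{cases}(NT^3)^{1/10},& T\le N^{2/9},\\ (N/T^2)^{3/10},& N^{2/9}\le T\le N^{1/3},\\ N^{1/10},& T\ge N^{1/3}.\end{cases} \tag{3}$$

Thus $N^{1/10}\le\rho_n\le N^{1/6}$, with the maximum at $T=N^{2/9}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $n$ be sufficiently large. For every $x\in[0,1]$ and every interval $\mathcal I$ for $\theta(x)$ that is honest over $\mathcal F$, there is a step function $\theta\in\mathcal F$ with*

$$E_\theta|\mathcal I|\ \ge\ \frac{c\,\rho_n}{(\log N)^3}\,L^*(\theta,x).$$

The section at $x$ of an honest band is an honest interval, so the theorem also applies to bands.

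**Remark 1.** Theorem 1 requires honesty over $\mathcal F$ only. It remains true if $\mathcal M$ is also replaced by $\mathcal F$ in the benchmark, since this can only decrease $L^*$.

**Remark 2.** The proof bounds the two lengths separately. For example, if $T\ge N^{1/3}$, it gives a $\theta$ with $L^*(\theta,x)\le CN^{-13/30}\log N$ and $E_\theta|\mathcal I|\ge cN^{-1/3}(\log N)^{-2}$.

## 3 A confidence band that attains the bound

We take the envelope of all monotone functions whose residuals pass a multiscale test, as do Davies, Kovac and Meise (2009). Our test uses periodic unions of intervals.

A *comb* is a set $\Gamma=\bigcup_{j=0}^{B-1}(J+j)$, where $B\ge1$ is an integer and $J$ is an interval with $0<|J|\le1$. For a vector $y=(y_k)$, let $\bar y$ be the step function equal to $y_k$ on the cell $[z_k-\frac1{2N},z_k+\frac1{2N})$ and zero outside these cells. For a function $g$, let $\bar g$ be the step function of $(g(z_k))_k$. Define

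$$\|u\|_*=\sup_{\Gamma}|\Gamma|^{-1/2}\Big|\int_\Gamma u\Big|,$$

with the supremum over all combs. Note that $\|u\|_*\le\|u\|_2$. Let $q$ be the $(1-\alpha)$-quantile of $\|\bar\epsilon\|_*$, and set

$$\mathcal C_n(x)=\big\{\vartheta(x):\ \vartheta\in\mathcal M,\ \|\bar Y-\overline{A\vartheta}\|_*\le q\big\}.$$

By convexity, $\mathcal C_n(x)$ is an interval.

**Theorem 2.** *Under Assumption 1, for all $n$ and all $\theta\in\mathcal M$,*

$$P_\theta\big(\theta(x)\in\mathcal C_n(x)\text{ for all }x\big)\ge1-\alpha.$$

*There is an absolute constant $c_1$ such that, if Assumption 2 also holds and $n$ is sufficiently large,*

$$\sup_{\theta\in\mathcal F}E_\theta\sup_{x\in[0,1]}\frac{|\mathcal C_n(x)|}{L^*(\theta,x)}\le C\rho_n(\log n)^{c_1}.$$

Substituting $N=n^{1-a}$ and $T=n^a$ in (3) gives the following consequence of the two theorems.

**Corollary 3.** *Let Assumption 1 hold and let $a_n=n^{-a}$ with $0<a<1$. Then $\mathcal P_n(x)=n^{\gamma(a)+o(1)}$ uniformly in $x\in[0,1]$, where*

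$$\gamma(a)=\begin{cases}(1+2a)/10,&a\le2/11,\\ 3(1-3a)/10,&2/11\le a\le1/4,\\ (1-a)/10,&a\ge1/4.\end{cases}$$

**Remark 3.** The least favourable signals explain the three regimes. At first, a wider window offers more places to hide gaps, so the price rises. Beyond $T=N^{2/9}$, distant gaps become too costly to use even when their positions are known. Meanwhile the unit mass is spread ever more thinly, so the price falls. Beyond $T=N^{1/3}$, a periodic perturbation can fade out inside the window without being detected, and the edge of the window no longer matters.

## 4 Conclusions

Under boxcar blur, monotonicity does not give the function-by-function adaptation that it gives in direct regression. The loss is $\rho_n$ up to logarithmic factors, for intervals and for bands alike. We have not determined the exact power of the logarithm. The proofs use the periodic structure of (2), and we make no claim about other convolution operators.

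## 5 Appendix: Proofs

### 5.1 Preliminaries

Throughout, $N$ and $T$ are large, $\eta=N^{-1/2}$, and $\mathbf Af=(Af(z_k))_k$. The Euclidean norm is $|\cdot|$, so that $\|\overline{Af}\|_2=\eta|\mathbf Af|$. Let $W$ be the closure of the union of the design cells, and let $W^+=W+[-\frac12,\frac12]$.

Given $\theta\in\mathcal F$, write $\mu=d\theta$ and call $f$ *admissible* if $\theta+f\in\mathcal M$. Then $df\ge-\mu$. For $x\in[0,1]$ define the local modulus

$$\omega=\omega(\theta,x)=\sup\{|f(x)|:\ f\text{ admissible},\ |\mathbf Af|\le1\}.$$

Constants are admissible, and every $\vartheta\in\mathcal M$ satisfies $A\vartheta(-T)\le\vartheta(x)\le A\vartheta(T)$. Hence $0<\omega\le2$. The first lemma is a standard consequence of convexity (cf. Donoho, 1994; Cai and Low, 2004).

**Lemma 4.** *We have $c\,\omega\le L^*(\theta,x)\le C\omega$. Moreover, there are vectors $w^\pm$ with $|w^\pm|\le\omega$ such that*

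$$\pm f(x)\le\omega+w^\pm\cdot\mathbf Af\qquad\text{for all admissible }f. \tag{4}$$

*Proof.* The function $y\mapsto\sup\{\pm f(x): f\text{ admissible},\ |\mathbf Af-y|\le1\}$ is concave, never equals $+\infty$, and is nonnegative on the unit ball. It therefore has a supergradient $w^\pm$ at zero and is bounded by $\omega+w^\pm\cdot y$. Taking $|y|\le1$ gives $|w^\pm|\le\omega$, and taking $y=\mathbf Af$ gives (4).

Let $\lambda$ be the standard normal $(1-\alpha/2)$-quantile. By (4), the interval with upper and lower limits

$$\theta(x)\pm\{\omega(1+\sigma\lambda)+w^\pm\cdot(Y-\mathbf A\theta)\}$$

is honest over $\mathcal M$. Its expected length at $\theta$ is at most $C\omega$.

Conversely, let $f$ be admissible with $|\mathbf Af|\le1$. For a small constant $s\in(0,1]$, the total variation distance between $P_\theta$ and $P_{\theta+sf}$ is at most $(1-2\alpha)/2$. An honest interval then contains both $\theta(x)$ and $\theta(x)+sf(x)$ with $P_\theta$-probability at least $(1-2\alpha)/2$. □

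**Lemma 5.** *Let $f$ be admissible with $\|\overline{Af}\|_*\le\eta$. One can modify $f$ outside $[-T,T]$, preserving admissibility and $\mathbf Af$, so that $u=1_WAf$ satisfies $\|u-\overline{Af}\|_2\le10\eta$.*

*Proof.* Each cell is a comb, so $|Af(z_k)|\le1$. With $\vartheta=\theta+f$, the monotone function $A\vartheta$ thus increases by at most $3$ on $[-T,T]$.

On $[T+\frac12-\frac1N,\infty)$, replace $\vartheta$ by its mean over $[T+\frac12-\frac1N,T+\frac12]$. This preserves monotonicity and $\mathbf A\vartheta$, and ensures that

$$A\vartheta(T+1/N)-A\vartheta(T)\le A\vartheta(T)-A\vartheta(T-1/N)\le3.$$

Do the same at the left end. Now $Af$ has variation at most $10$ on $W$. Summing the squared oscillations over the cells gives $\|u-\overline{Af}\|_2^2\le100/N$. □

From now on we translate the axis so that $x=0$. Then $[-T+1,T-1]\subset W\subset[-T-2,T+2]$. Let $f$ and $u$ be as in Lemma 5, so that $\|u\|_*\le11\eta$. Both theorems use the following two facts.

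*Moving a test function by whole periods.* For $\psi\in C^3(\mathbb R)$ supported in $[-8,8]$, define linear functionals $\xi_j$, $j\in\mathbb Z$, by

$$\xi_0(\psi)=\int\psi\,df,\qquad \xi_{j+1}(\psi)-\xi_j(\psi)=\int\psi''(t)\,u(t+j+\tfrac12)\,dt. \tag{5}$$

We have $(Af)'(z)=f(z+\frac12)-f(z-\frac12)$ almost everywhere. Two integrations by parts show that $\xi_j(\psi)=\int\psi(t-j)\,df(t)$ whenever $\operatorname{supp}\psi+j\subset W^+$. In particular,

$$-\xi_j(\psi)\le\int\psi(t-j)\,\mu(dt)\qquad\text{if }\psi\ge0\text{ and }\operatorname{supp}\psi+j\subset W^+. \tag{6}$$

*Representing $f(0)$.* Fix a smooth probability density $v$ supported in $[\frac12,\frac32]$, and put $\varphi(t)=\int_t^\infty Av$. Then $\varphi$ is smooth, takes values in $[0,1]$, and vanishes for $t\ge2$. Fubini's theorem gives $\int vu=f(0)+\int_{t>0}\varphi\,df$, and integration by parts gives $|\int vu|\le C\|u\|_*$. Together with the mirror image, this yields

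$$f(0)\le C\eta-\int_{t>0}\varphi(t)\,df(t),\qquad -f(0)\le C\eta-\int_{t\le0}\varphi(-t)\,df(t). \tag{7}$$

### 5.2 Proof of Theorem 1

We construct two priors that the data cannot distinguish. Under the first, the benchmark is small. Under the second, every honest interval is long. The moment matching follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Wu and Yang (2019) use it in a similar way to hide an atom at zero.

*Step 1: the priors.* Put $r=\lceil\log N\rceil$ and $\delta=1/(4r^2)$. For polynomials $p$ of degree at most $r$, Markov's inequality $\|p'\|_{[0,1]}\le2r^2\|p\|_{[0,1]}$ for the sup-norm implies $|p(0)|\le2\|p\|_{[\delta,1]}$. By the Hahn–Banach theorem, there is a signed measure $\lambda=\lambda^+-\lambda^-$ on $[\delta,1]$, of total variation at most $2$, with $p(0)=\int p\,d\lambda$ for all such $p$.

Write $\mathbf e_t$ for the unit mass at $t$. The measures $\mathbf e_0+\lambda^-$ and $\lambda^+$ have the same total mass, which is at most $3/2$. Normalizing them gives probability measures $\pi_0,\pi_1$ on $[0,1]$ with equal moments up to order $r$ and

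$$\pi_0(\{0\})\ge2/3,\qquad \pi_1([\delta,1])=1.$$

Let $D$ be the least integer with $D\ge Q^{2/5}$ and $D\equiv1\pmod3$. Then $D\to\infty$ and $RD\le N$. Let $\mathcal L$ consist of the points of $D^{-1}\mathbb Z$ with fractional part in $[\frac13,\frac23]$. A *site* is a point $t\in\mathcal L\cap[0,R]$ with $Dt\in3\mathbb Z$. Put $\tau=c_0/(RD)$, where $c_0=\min(1/9,\sigma/2)$.

For a vector $U=(U_t)$ with entries in $[0,1]$, indexed by the sites, set

$$\mu_U=\tau\sum_{t\in\mathcal L,\ |t|\le4R}\mathbf e_t-\tau\sum_{\text{sites }t}(1-U_t)\big(\mathbf e_t-\tfrac12\mathbf e_{t-1/D}-\tfrac12\mathbf e_{t+1/D}\big)+m_0\mathbf e_{-5T}.$$

Here $m_0\ge0$ makes the total mass one and does not depend on $U$. This is a probability measure. A site $t$ has mass $\tau U_t$, and $[-\frac14,\frac14]$ has mass zero. Let $\theta_U$ be its distribution function. Under the prior $\Pi_i$, the $U_t$ are independent with law $\pi_i$.

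*Step 2: the two mixtures of the data are close.* We have $\mathbf A\theta_U=y_0+\mathbf XU$ for a fixed vector $y_0$. The column of $\mathbf X$ for the site $t$ has entries

$$\tau\{\Delta(z_k-\tfrac12-t)-\Delta(z_k+\tfrac12-t)\},\qquad \Delta(s)=\tfrac12(1/D-|s|)_+ .$$

The functions $\Delta(\cdot-t)$ have disjoint supports for different sites. The operator norm therefore satisfies

$$\|\mathbf X\|\le\frac{\tau}{D}\Big(\frac{2N}{D}+1\Big)^{1/2}\le2c_0QD^{-5/2}\le\sigma.$$

Thus $Y$ has the law of $y_0+\mathbf X(U+Z)+(\sigma^2\mathrm{Id}-\mathbf X\mathbf X^\top)^{1/2}Z'$, with independent standard normal vectors $Z,Z'$. It suffices to compare the laws of $U+Z$.

Let $\phi$ be the standard normal density. Its Hermite expansion is $\phi(y-s)=\phi(y)\sum_l s^lH_l(y)/l!$, where the $H_l$ are orthogonal with $\int H_l^2\phi=l!$. The matching moments and the Cauchy–Schwarz inequality give

$$\|\pi_0*\phi-\pi_1*\phi\|_1\le\Big(\sum_{l>r}1/l!\Big)^{1/2}=o(1/N).$$

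There are at most $N$ sites. Hence the total variation distance between the two mixture laws of $Y$ tends to zero.

*Step 3: honest intervals are long under $\Pi_1$.* Let $D'=\#(\mathcal L\cap[0,1])\ge D/4$. Let $p$ be the $1$-periodic function with

$$p(t)=\tfrac12-\#(\mathcal L\cap[0,t])/D',\qquad 0\le t<1.$$

It has mean zero, since $\mathcal L$ is symmetric about $\frac12$. Put

$$\kappa=\delta\tau D'\asymp\delta/R,\qquad b_j=\min\{1,(3-|j|/R)_+\},\qquad f_1(t)=\kappa\,b_{\lfloor t\rfloor}\,p(t).$$

The step function $f_1$ is supported in $[-4R,4R]$, and $f_1(0)=\kappa/2$. Its jumps at integers are nonnegative. Its other jumps lie in $\mathcal L$ and are at least $-\delta\tau$. So $\theta_U+f_1\in\mathcal F$ whenever all $U_t\ge\delta$.

Because $p$ has mean zero, $|Af_1|\le\kappa/R$, and $Af_1(z)=0$ unless $2R-2\le|z|\le3R+2$. If $R=T$, then $\mathbf Af_1=0$. Otherwise $R=N^{1/3}$, and

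$$|\mathbf Af_1|^2\le CN\kappa^2/R\le C\delta^2\to0.$$

Honesty at $\theta_U$ and $\theta_U+f_1$ now gives $P_{\theta_U}(|\mathcal I|\ge\kappa/2)\ge1-2\alpha-o(1)$, uniformly on the support of $\Pi_1$. By Step 2,

$$\int P_{\theta_U}(|\mathcal I|\ge\kappa/2)\,\Pi_0(dU)\ge1-2\alpha-o(1). \tag{8}$$

*Step 4: there are many gaps under $\Pi_0$.* Put $B=3r$, and consider the following property of $U$.

(G) For every $t\in D^{-1}\mathbb Z\cap[1,R-B-1]$, at least one of $t,t+1,\dots,t+B-1$ has $\mu_U$-mass zero.

If $t\in\mathcal L$, exactly $r$ of these points are sites, since $D\equiv1\pmod3$. The condition then fails with probability at most $3^{-r}$. If $t\notin\mathcal L$, at most one of $t\pm1/D$ lies in $\mathcal L$. At most every third of the points then receives mass, so the condition holds.

Thus (G) fails with probability at most $N3^{-r}\to0$. By (8), some $U$ satisfying (G) has

$$E_{\theta_U}|\mathcal I|\ge c\kappa\ge c\,\eta Q/(\log N)^2. \tag{9}$$

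Fix this $\theta=\theta_U$.

*Step 5: the benchmark at $\theta$ is small.* Let $f$ be admissible with $|\mathbf Af|\le1$, modified as in Lemma 5. Then $\|u\|_2\le11\eta$. Since $df\ge0$ on $[-\frac14,\frac14]$, we may cut off $\varphi$ smoothly near zero in (7). It thus suffices to bound $-\xi_0(\psi)$ for each of two fixed smooth functions $\psi\ge0$ supported in $[-2,2]$.

Take a smooth $\chi\ge0$ supported in $(-1,1)$ with $\sum_m\chi(\cdot-m)=1$, and put $\psi_m(t)=\psi(t)\chi(Dt-m)$. Let $K=\min(R,D^2)/4$ and $\Lambda=\lfloor K/B\rfloor$. Assumption 2 gives $K/B\to\infty$.

By (G), for each $m$ with $\psi_m\ne0$ and each $1\le l\le\Lambda$, there is an integer $j(m,l)\in[lB,lB+B)$ such that $m/D+j(m,l)$ has mass zero. Then $\xi_{j(m,l)}(\psi_m)\ge0$ by (6). Averaging over $l$ gives

$$-\xi_0(\psi)\le\frac1\Lambda\sum_l(\xi_{lB}-\xi_0)(\psi)+\frac1\Lambda\sum_{l,m}(\xi_{j(m,l)}-\xi_{lB})(\psi_m).$$

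By (5) and the Cauchy–Schwarz inequality, the first term is at most $C\eta K^{1/2}$. The second equals $\int V(t)u(t+\frac12)\,dt$, where

$$V=\frac1\Lambda\sum_{l,m}\ \sum_{lB\le j<j(m,l)}\psi_m''(\cdot-j).$$

Boundedly many summands are nonzero at any point. So $|V|\le CD^2/\Lambda$, and the support of $V$ has measure at most $CK$. Using Lemma 4 and $K\le D^2$, we obtain

$$L^*(\theta,0)\le C\omega\le C\eta\big(K^{1/2}+BD^2K^{-1/2}\big)\le C\eta\,Q^{4/5}K^{-1/2}\log N. \tag{10}$$

By (9) and (10), the ratio of the two lengths is at least

$$cQ^{1/5}K^{1/2}(\log N)^{-3}\ge c\min(R^{1/2}Q^{1/5},Q^{3/5})(\log N)^{-3}.$$

The last minimum equals $\rho_n$. This is the definition if $R=T$, and otherwise both equal $N^{1/10}$. □

### 5.3 Proof of Theorem 2

The main step is a deterministic comparison between the comb norm and the Euclidean norm on admissible perturbations.

**Proposition 6.** *There is an absolute constant $c_2$ such that, for $\theta\in\mathcal F$, $x\in[0,1]$ and every admissible $f$ with $\|\overline{Af}\|_*\le\eta$,*

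$$|f(x)|\le C\rho_n(\log N)^{c_2}\,\omega(\theta,x).$$

Fix such an $f$, modified as in Lemma 5, and take $x=0$. Put $M=\omega/\eta\le2N^{1/2}$. We first extract from the benchmark a function $G$ that records where $\mu$ has little mass.

**Lemma 7.** *There is a function $S$, with $S''$ supported in $W$ and $\|S''\|_2\le2M$, such that $G(t)=S(t-\frac12)-S(t+\frac12)$ vanishes outside $W^+$ and satisfies*

$$G\ge0,\qquad G(0)\ge\tfrac12,\qquad\int G\,d\mu\le3\omega.$$

*Proof.* Applying (4) to large constants of either sign gives $\sum_kw_k^\pm=\pm1$. Applying it to large multiples of $1_{[t,\infty)}$ gives

$$F^\pm(t):=w^\pm\cdot\mathbf A1_{[t,\infty)}\ge\pm1_{\{t\le0\}}.$$

Both functions are continuous, so $G_0=F^++F^-$ satisfies $G_0\ge0$ and $G_0(0)\ge1$. Adding the two inequalities (4) for the admissible function $-\theta$ gives $\int G_0\,d\mu\le2\omega$.

Put $w=w^++w^-$ and $S_0(t)=\sum_kw_k(z_k-t)_+$. Then $G_0(t)=S_0(t-\frac12)-S_0(t+\frac12)$. Let $S$ be the convolution of $S_0$ with the uniform density on $[-\frac1{2N},\frac1{2N}]$. Then $S''=N\bar w$, which has norm $N^{1/2}|w|\le2M$. The corresponding $G$ is nonnegative, and it vanishes outside $W^+$ because $\sum_kw_k=0$.

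Finally, $|G_0'|\le2\omega(N+1)^{1/2}$. Hence $|G-G_0|\le\omega(N+1)^{1/2}/N\le\min(\omega,\frac12)$ for large $N$. □

For an interval $I$, let $sI$ be the concentric interval of length $s|I|$. If $V\ge0$ on $2I$ and $t_I$ is the centre of $I$, then

$$\min_IV\ge\tfrac12V(t_I)-\tfrac32|I|^{3/2}\|V''\|_{L^2(2I)}. \tag{11}$$

Indeed, on $2I$ the function $V$ differs from its tangent at $t_I$ by at most $d=|I|^{3/2}\|V''\|_{L^2(2I)}$. The tangent is therefore at least $-d$ on $2I$, and hence at least $(V(t_I)-d)/2$ on $I$.

A *bump* on a closed interval $I\subset[-8,8]$ is a nonnegative $\psi\in C^3(\mathbb R)$, supported in $I$, with $\|\psi^{(i)}\|_\infty\le|I|^{-i}$ for $0\le i\le3$. For a bump and any integers $j,j'$,

$$|\xi_j(\psi)-\xi_{j'}(\psi)|\le C\eta\,|I|^{-3/2}|j-j'|^{1/2}. \tag{12}$$

To see this, sum (5) and integrate by parts once. We have $\|\psi'''\|_1\le|I|^{-2}$. The primitive of the sum of translates of $u$ is a sum of integrals of $u$ over at most $16$ combs, each of measure at most $|I||j-j'|$.

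A *block* is a set of consecutive integers $\mathcal B=\{a,\dots,b-1\}$. Write $S_j(t)=S(t+j-\frac12)$ and define

$$G_{\mathcal B}=\sum_{j\in\mathcal B}G(\cdot+j)=S_a-S_b,$$

$$m_{\mathcal B}(I)=\sum_{j\in\mathcal B}\int_{I+j}G\,d\mu,\qquad e_{\mathcal B}(I)=\sum_{j\in\mathcal B}\int_I\big\{(S_j'')^2+(S_{j+1}'')^2\big\}.$$

All three are additive in $\mathcal B$, and $\int_I(G_{\mathcal B}'')^2\le2e_{\mathcal B}(I)$.

The next lemma cuts a bump into pieces and moves each piece to a period where $\mu$ is small. Long moves are made with wide pieces and short moves with narrow ones. The subdivision is of Calderón–Zygmund type, as in the analysis of nonnegative functions by Fefferman and Phong (1978).

**Lemma 8.** *There is an absolute constant $c_3$ with the following property. Let $\mathcal B$ be a block of $B$ integers, let $\psi$ be a bump on $I$, and suppose that $G_{\mathcal B}\ge g>0$ on $I$. Then, for every $j\in\mathcal B$,*

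$$-\xi_j(\psi)\le C(\log2B)^{c_3}\Big\{\frac{m_{\mathcal B}(I)}g+\eta B^{1/2}|I|^{-3/2}+\eta|I|^{3/8}\Big(\frac{B\,e_{\mathcal B}(2I)}{g^2}\Big)^{5/8}\Big\}.$$

*Proof.* Let $C_B\ge1$ be the least factor in front of the braces that works for all blocks of size at most $B$. If $B=1$, then $G\ge g$ on $I+j$, so $I+j\subset W^+$. By (6), $-\xi_j(\psi)\le\mu(I+j)\le m_{\mathcal B}(I)/g$. Thus $C_1=1$.

Let $B\ge2$. Split $\mathcal B$ into $s=\lceil B^{1/5}\rceil$ blocks $\mathcal B_1,\dots,\mathcal B_s$, each of size at most $B'=\min(B-1,\lceil B^{4/5}\rceil)$.

*Subdividing $I$.* Call a dyadic subinterval $J$ of $I$ good if

$$s|J|^3e_{\mathcal B}(5J\cap2I)\le c_4g^2,$$

where $c_4$ is a small absolute constant. Dyadic subintervals of good intervals are good, and so are all sufficiently short ones. The maximal good intervals therefore form a finite partition $\mathcal J$ of $I$.

Neighbours in $\mathcal J$ differ in length by a factor of at most two. Otherwise the parent $J'$ of the shorter one and the longer one $J$ would satisfy $|J'|\le|J|/2$ and $5J'\subset5J$, making $J'$ good. Consequently the intervals $I_J=I\cap\frac32J$ overlap at most three times. A smooth partition of unity gives $\psi=\sum_{J\in\mathcal J}\psi_J$, where $\psi_J/C$ is a bump on $I_J$. Note that $2I_J\subset5J\cap2I$.

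Put $E=s\,e_{\mathcal B}(2I)/g^2$. The number of dyadic intervals of length $\ell$ that are not good is at most $\min(|I|/\ell,\,CE\ell^3)$. Each $J\in\mathcal J$ other than $I$ is a child of such an interval. Summing the two resulting geometric series over dyadic $\ell$ gives

$$\sum_{J\in\mathcal J}|J|^{-3/2}\le|I|^{-3/2}+C\sum_\ell\min\big(|I|\ell^{-5/2},E\ell^{3/2}\big)\le|I|^{-3/2}+C|I|^{3/8}E^{5/8}. \tag{13}$$

*Choosing a sub-block for each $J$.* Put $g_l=\min_{I_J}G_{\mathcal B_l}$. Since $J$ is good,

$$\sum_le_{\mathcal B_l}(2I_J)^{1/2}\le\big(s\,e_{\mathcal B}(2I_J)\big)^{1/2}\le c_4^{1/2}g|J|^{-3/2}.$$

Summing (11) over $l$ shows that $\sum_lg_l\ge g/4$ if $c_4$ is small enough. Choose $l$ at random with probability proportional to $g_l$. The expectations of $m_{\mathcal B_l}(I_J)/g_l$ and $e_{\mathcal B_l}(2I_J)^{1/2}/g_l$ are at most $4m_{\mathcal B}(I_J)/g$ and $C|J|^{-3/2}$, respectively. By Markov's inequality, some $l$ with $g_l>0$ satisfies both

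$$\frac{m_{\mathcal B_l}(I_J)}{g_l}\le\frac{12\,m_{\mathcal B}(I_J)}g,\qquad \frac{e_{\mathcal B_l}(2I_J)}{g_l^2}\le C|J|^{-3}.$$

*The recursion.* Use (12) to pass from $j$ to an element of $\mathcal B_l$, and apply the definition of $C_{B'}$ to $\mathcal B_l$ and $I_J$. Since $(B')^{5/8}\le CB^{1/2}$,

$$-\xi_j(\psi_J)\le C\,C_{B'}\big\{m_{\mathcal B}(I_J)/g+\eta B^{1/2}|J|^{-3/2}\big\}.$$

Sum over $J$, using the bounded overlap, (13), and $B^{1/2}s^{5/8}\le CB^{5/8}$. This gives $C_B\le C\,C_{B'}$ with an absolute constant $C$. The iteration $B\mapsto B'$ reaches $1$ in at most $C\log\log(8B)$ steps, which proves the lemma. □

*Proof of Proposition 6.* We bound $f(0)$ from above. The bound for $-f(0)$ follows in the same way on the negative half-line.

*Case $M\le1/16$.* We have $\|G'\|_2=\|AS''\|_2\le2M$, so $G\ge\frac14$ on $[-H,H]$, where $H=(8M)^{-2}\ge4$. Hence $[-H,H]\subset W^+$ and $\mu([-H,H])\le12\omega$. The interval $[\frac12,\frac12+\lfloor H-1\rfloor]$ is a comb contained in $W$, and $Af\ge f(0)-12\omega$ on it. Averaging over it gives

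$$f(0)\le12\omega+C\eta H^{-1/2}\le C\omega.$$

*Case $M>1/16$.* Put $h=\min(1,cM^{-2/3})$. Since $\|G''\|_2\le4M$, inequality (11) gives $G\ge\frac18$ on $[-h,h]$ if $c$ is small. Hence $\mu([-h,h])\le24\omega$.

Let $\psi$ be a bump on $I=[-\ell,\ell]$, where $h\le\ell\le8$. Put $M_\ell=M\ell^{3/2}$, so that $M_\ell\ge c$ and $\eta\ell^{-3/2}=\omega/M_\ell$. We bound $-\xi_0(\psi)$ in two ways.

First, $\mu$ has mass one, so some integer $1\le j\le R/2$ satisfies $\mu(I+j)\le C/R$. Also $I+j\subset W^+$. Using (6) and (12), together with $1/R=\eta Q$ and $R^{1/2}\le Q$, we get

$$-\xi_0(\psi)\le C/R+C\eta\ell^{-3/2}R^{1/2}\le C\omega\,Q/M_\ell. \tag{14}$$

Second, $\sum_j\int_{2I}(S_j'')^2\le CM^2$. Let $B_0=\lceil C'M_\ell^2\rceil$ with a large constant $C'$. There are integers $a\in[-B_0,-1]$ and $b\in[1,B_0]$ such that

$$\int_{2I}\{(S_a'')^2+(S_b'')^2\}\le CM^2/B_0.$$

If $B_0>2T$, we take $b=-a=\lceil2T\rceil$, for which the integral vanishes. The block $\mathcal B=\{a,\dots,b-1\}$ contains $0$ and has size

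$$B\le C\min(T,M_\ell^2)\le CN.$$

Since $G_{\mathcal B}(0)\ge G(0)\ge\frac12$, inequality (11) gives $G_{\mathcal B}\ge\frac18$ on $I$ if $C'$ is large enough. Moreover, $m_{\mathcal B}(I)\le C\omega$ and $e_{\mathcal B}(2I)\le CM^2$. Lemma 8 yields

$$-\xi_0(\psi)\le C(\log N)^{c_3}\,\omega\,\big\{1+\min\big(T^{5/8}M_\ell^{1/4},\,M_\ell^{3/2}\big)\big\}. \tag{15}$$

A minimum is bounded by any weighted geometric mean, and

$$\big(T^{5/8}M_\ell^{1/4}\big)^{4/5}(Q/M_\ell)^{1/5}=T^{1/2}Q^{1/5},\qquad \big(M_\ell^{3/2}\big)^{2/5}(Q/M_\ell)^{3/5}=Q^{3/5}.$$

Thus (14) and (15) together give

$$-\xi_0(\psi)\le C(\log N)^{c_3}\rho_n\,\omega. \tag{16}$$

Finally, take a smooth nonincreasing $\zeta$ equal to $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. For $t>0$,

$$\varphi(t)=\varphi(t)\zeta(t/h)+\sum_{\ell}\varphi(t)\{\zeta(t/\ell)-\zeta(2t/\ell)\},$$

where the sum is over $\ell=2h,4h,\dots$ with $\ell<8$. The integral of the first term against $-df$ over $t>0$ is at most $\mu([-h,h])\le24\omega$. There are at most $C\log N$ further terms, each a bounded multiple of a bump on $[-\ell,\ell]$. Since $\eta\le16\omega$, the proposition follows from (7) and (16). □

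*Proof of Theorem 2.* On the event $\|\bar\epsilon\|_*\le q$, the true function passes the test. This proves the coverage statement.

We next show that

$$E\|\bar\epsilon\|_*\le C\eta(\log n)^{1/2}. \tag{17}$$

It suffices to consider combs all of whose teeth meet $W$. Shrink the generating interval of such a comb $\Gamma$ to the largest subinterval, possibly empty, with endpoints in $n^{-2}\mathbb Z$. This removes a set of measure at most $\min(1/N,|\Gamma|)$. The removed set contributes at most $\eta\max_k|\epsilon_k|$ to $|\Gamma|^{-1/2}|\int_\Gamma\bar\epsilon|$.

There are at most $Cn^7$ shrunken combs. For each of them, the normalized integral is a centred Gaussian variable with variance at most $\sigma^2\eta^2$. The standard bound for Gaussian maxima gives (17), and Markov's inequality gives $q\le C\eta(\log n)^{1/2}$.

Put $Z=\max\{1,(q+\|\bar\epsilon\|_*)/\eta\}$. If $\vartheta\in\mathcal M$ passes the test, then $f=(\vartheta-\theta)/Z$ is admissible and $\|\overline{Af}\|_*\le\eta$. By Proposition 6 and Lemma 4,

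$$|\mathcal C_n(x)|\le CZ\rho_n(\log N)^{c_2}L^*(\theta,x)\qquad\text{for all }x\in[0,1].$$

Since $EZ\le C(\log n)^{1/2}$, the theorem follows with $c_1=c_2+\frac12$. □
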